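# Limits of Mediator Knowledge for General Probabilities of Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivalued probability of necessity and sufficiency, PNS(k), is the fraction of individuals who would show a prescribed outcome under each of $k$ treatments. Shu, Lei and Li recently used a mediator to reduce its upper bound. They obtained no gain in the lower bound, and their gain in the upper bound faded as the dimension grew. This raises the question of how many mediators are needed, even if they are the most informative ones possible. We answer it under their partial-mediator assumption, imposed at each mediator. Let $S=\sum_{j\le k}[1-P({y_j}_{x_j})]$. For an unconfounded treatment with all $P({y_j}_{x_j})>0$, the least number of mediators that can establish $\mathrm{PNS}(k)>0$ is exactly $\lfloor S\rfloor$. With $m$ mediators of any cardinalities, no valid lower bound exceeds $(1-\frac{S}{m+1})_+^{m+1}$, and no valid upper bound falls below an explicit Poisson tail. Binary mediators show that neither formula can be improved. Point identification takes exactly $k-1$ mediators. We also treat confounded treatments, pure mediators and independent errors.

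## 1 Introduction

Probabilities of causation (PoCs) were defined for binary variables by Pearl (1999), and Tian and Pearl (2000) found their sharp bounds. Dawid, Murtas and Musio (2016) and Mueller, Li and Pearl (2022) showed that data on a mediator can narrow these bounds. For a binary treatment and one binary partial mediator, Demuru, Musio and Dawid (2026) obtained sharp bounds and showed that both endpoints can improve.

The multivalued theory starts with Li and Pearl (2024). Shu, Wang and Li (2025) gave closed-form bounds, which Shu and Li (2026) proved sharp. Xie and Li (2026) encoded mediator information in an optimization program and left the effect of several mediators for future work. Shu, Lei and Li (2026) gave explicit upper bounds with one mediator. Their partial-mediator bound gave an improvement in 8.2% of simulated instances with two treatments, and in none of twenty million with four.

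These works bound a PoC for a given mediator. They do not say whether a disappointing bound should be blamed on the formula, on the choice of mediator, or on having only one. The closest result is due to Dawid, Humphreys and Musio (2024), who optimized over all chains of binary pure mediators between a binary treatment and a binary outcome. In that setting, population data on the mediators never raise the lower bound, and one well-chosen mediator does as well as any chain. The multivalued setting turns out to behave differently.

Consider a trial of four doses of a drug, with four grades of response. The investigators want to show that some patients would move up exactly one grade with each increase in dose. Suppose each dose produces its predicted grade with probability $3/4$. The trial alone bounds the fraction of such patients by $[0,0.75]$. We will see that one biomarker can raise the lower bound to $0.25$, and that none can raise it further. If the four probabilities are $1/2$, then no single biomarker, however finely measured, can show that such patients exist. Two successive binary biomarkers can.

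This paper determines these limits for any number of treatments and mediators. The limits depend only on the treatment and outcome data, so they can be evaluated before any mediator is measured.

### 1.1 Key Contributions

- We find the exact number of mediators needed for a positive lower bound on PNS(k), and the exact number needed for point identification.
- We derive a ceiling on every valid lower bound and a floor under every valid upper bound. Both reduce to the Fréchet bounds when there is no mediator, and both have matching constructions.
- We show that the count for positivity is unchanged for pure mediators. We determine it to within one under confounding, and to within a logarithmic factor under independent errors.

## 2 Preliminaries

Let $X$ and $Y$ take $n$ values each, and let $k\le n$. We write ${y_j}_{x_j}$ for the event $Y_{x_j}=y_j$, and set

$$\mathrm{PNS}(k)=P({y_1}_{x_1},\dots,{y_k}_{x_k}),\qquad p_j=P({y_j}_{x_j}),\qquad f_j=1-p_j,\qquad S=\sum_{j=1}^k f_j .$$

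Thus $S$ is the expected number of targets that an individual misses. With $a_+=\max\{a,0\}$, the Fréchet bounds are $(1-S)_+\le \mathrm{PNS}(k)\le\min_j p_j$.

Let $Z_1,\dots,Z_m$ be finite-valued mediators in causal order. Each variable may depend on $X$ and on all earlier mediators. Put $d=m+1$ and $(V_1,\dots,V_d)=(Z_1,\dots,Z_m,Y)$.

*World $j$* is the intervention $do(x_j)$. In it, $V_t$ has the value $V_t^j$, and the history up to step $t$ is $H_t^j=(V_1^j,\dots,V_t^j)$. World $j\le k$ *succeeds* if $Y_{x_j}=y_j$. Let $\mathcal F_t$ be generated by $X$ and $H_t^1,\dots,H_t^n$.

**Definition 1 (Tables and compatible models).** A *table* $D$ consists of the distribution of $(Z_1,\dots,Z_m,Y)$ under each $do(x_j)$, together with the observational distribution. A *model* is a joint distribution of $(X,H_d^1,\dots,H_d^n)$, with observed values given by consistency. It is *compatible* with $D$ if it reproduces $D$ and

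$$V_t^j\ \perp\!\!\!\perp\ \mathcal F_{t-1}\ \mid\ H_{t-1}^j\qquad\text{for all } j \text{ and } t=1,\dots,d. \tag{1}$$

We consider only tables that have a compatible model. The sharp bounds $L(D)$ and $U(D)$ are the minimum and maximum of PNS(k) over compatible models. An *extension* of given data on $(X,Y)$ is a table with those marginals.

Every model is induced by a structural causal model (SCM), by taking the whole vector as exogenous. For $t=1$, condition (1) says that the treatment is unconfounded. We drop this requirement in Section 3.4.

For $m=1$ and $t=2$, condition (1) reads

$$Y_{x_j}\perp\!\!\!\perp (X,\{Z_{x_i}\}_{i\ne j})\mid Z_{x_j}.$$

This is the partial-mediator assumption of Shu, Lei and Li (2026), taken jointly over $i$ as in their proofs. Our impossibility results hold a fortiori under its pairwise version. A vector of measurements counts as one mediator if (1) is assumed only for the vector as a whole.

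## 3 Limits of Bounds with Mediators

A valid lower bound is at most $L(D)$, and a valid upper bound is at least $U(D)$. Limits on these two quantities therefore apply to every method based on the table and (1). All proofs are in the appendix.

### 3.1 Lower Bounds

**Theorem 2.**

(a) *Every table with $m$ mediators satisfies*

$$L(D)\ \le\ \Big(1-\frac{S}{m+1}\Big)_+^{\,m+1}.$$

(b) *Fix any experimental data. Split $\{1,\dots,k\}$ into $m+1$ possibly empty groups, and let $s_t$ be the sum of $f_j$ over group $t$. Some extension with $m$ binary mediators satisfies*

$$L(D)\ \ge\ \prod_{t=1}^{m+1}(1-s_t)_+ .$$

The ceiling in (a) is attained whenever the group sums can be made equal, for instance when the $p_j$ are equal and $m+1$ divides $k$. For arbitrary data, placing each $j$ in a currently lightest group gives an extension with

$$L(D)\ge\Big(1-\frac S{m+1}-\max_j f_j\Big)_+^{m+1}.$$

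A different construction shows that the ceiling vanishes at exactly the right point, with no condition on group sums.

**Theorem 3.** *Fix experimental data with $p_j>0$ for all $j\le k$. An extension with $m$ mediators and $L(D)>0$ exists if and only if*

$$m\ \ge\ \lfloor S\rfloor .$$

*When one exists, its mediators can be taken to be binary.*

For example, if $k=n$ and every $p_j=1/n$, then $n-1$ mediators are needed. Giving the mediators more values does not reduce this number.

### 3.2 Upper Bounds

For $0\le p<1$, put $\lambda=-\ln(1-p)$ and

$$G_d(p)=P\big(\mathrm{Poisson}(\lambda)\ge d\big)=1-(1-p)\sum_{i=0}^{d-1}\frac{\lambda^i}{i!}.$$

Set $G_d(1)=1$.

**Theorem 4.**

(a) *Every table with $m$ mediators satisfies*

$$U(D)\ \ge\ G_{m+1}\big(\min_{j\le k}p_j\big).$$

(b) *Suppose that $p_j=p\in(0,1)$ for all $j\le k$, and that $k\ge\binom{N+m}{m}$ for an integer $N\ge1$. Some extension with $m$ binary mediators satisfies*

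$$U(D)=P\Big(\mathrm{Binomial}\big(N+m,\ 1-(1-p)^{1/N}\big)\ge m+1\Big).$$

*This tends to $G_{m+1}(p)$ as $N\to\infty$.*

Hence $G_{m+1}$ is the best floor that depends only on $m$ and $\min_jp_j$. Making the worlds independent shows only that $U(D)\ge\prod_jp_j$, which for $p_j=p$ decays exponentially in $k$. Theorem 4 shows that one mediator leaves the upper bound at least $p+(1-p)\ln(1-p)$, however many treatments the query involves.

### 3.3 Point Identification

**Theorem 5.** *Fix experimental data with $0<p_j<1$ for all $j\le k$. An extension with $m$ mediators and $L(D)=U(D)$ exists if and only if $m\ge k-1$. The identified value is then $\prod_jp_j$.*

Theorems 2–5 do not require the targets $y_j$ to be distinct, and they transfer to other PoCs. By (1), conditioning on $X=x_i$ changes no transition probability. For $i>k$, the sharp bounds on $\mathrm{PSub}(k,i)=P({y_1}_{x_1},\dots,{y_k}_{x_k},x_i)$ are therefore $P(x_i)$ times those on PNS(k). The same holds for $\mathrm{PN}(k,i,q)=P({y_1}_{x_1},\dots,{y_k}_{x_k},x_i,y_q)$ after adding world $i$ with target $y_q$.

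### 3.4 Other Causal Structures

**Confounded treatment.** The partial-mediator diagram of Shu, Lei and Li (2026) allows a hidden common cause of $X$ and the mediator. To cover it, we impose (1) only for $t\ge2$. An extension must now reproduce both $P(x,y)$ and $P(y_x)$. Assume $0<P(x_i)<1$ for all $i$. For $j\le k$ and $i\le n$, define

$$p_{j|i}=\begin{cases}P(y_j\mid x_j),& j=i,\\[4pt] \dfrac{p_j-P(x_j,y_j)}{1-P(x_j)},& j\ne i,\end{cases}\qquad S_i=\sum_{j\le k}(1-p_{j|i}),\qquad S_*=\min_i S_i .$$

**Theorem 6.** *With a confounded treatment, every table with $m$ mediators satisfies*

$$L(D)\le\sum_iP(x_i)\Big(1-\frac{S_i}{m+1}\Big)_+^{m+1},\qquad U(D)\ge\sum_iP(x_i)\,G_{m+1}\big(\min_jp_{j|i}\big).$$

*If all $p_{j|i}>0$, the least $m$ for which some extension has $L(D)>0$ is $\lfloor S_*\rfloor$ or $\lfloor S_*\rfloor+1$.*

**Pure mediators.** Return to an unconfounded treatment, and consider the chain $X\to Z_1\to\dots\to Z_m\to Y$. For $t\ge2$, the transition probabilities of $V_t$ now depend only on $V_{t-1}$. In addition to (1), a compatible model must have $V_t^i=V_t^j$ whenever $V_{t-1}^i=V_{t-1}^j$.

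**Theorem 7.** *For distinct targets $y_1,\dots,y_k$, Theorems 2 and 3 hold for chains of pure mediators, with "binary" replaced by "having at most $2n$ values".*

**Independent errors.** A stronger assumption than (1) is that $X,Z_1,\dots,Z_m,Y$ have mutually independent exogenous variables. We again allow all direct effects.

**Theorem 8.** *Restrict attention to SCMs with independent errors.*

(a) *Theorem 2(b), the "if" part of Theorem 3, and Theorems 4 and 5 remain true.*

(b) *Suppose that each mediator has at most $r\ge2$ values and that $k\ge m+1$. Let $\Pi$ be the product of the $k-m-1$ largest $p_j$. If $k^{m+1}r^m\,\Pi<1$, then the sharp lower bound is zero. In particular, it is zero whenever*

$$S\ge(m+1)\big(1+\ln(kr)\big).$$

So if all $p_j>0$, the least number $m$ of such mediators that can give a positive lower bound satisfies

$$\frac{S}{1+\ln(kr)}<m+1\le\lfloor S\rfloor+1 .$$

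When $k=r=n$ and $p_j=1/n$, the first condition in (b) gives $m+1>n/3$. The required number is thus still linear in $n$.

## 4 Examples

We return to the dose trial, with $X$ randomized and $Z$ a binary biomarker. The calculations are in the appendix.

### 4.1 An Optimal Biomarker

Take four doses with $p_j=3/4$, so that $S=1$. Under doses $j=1,2$, the biomarker equals 1 with probability $3/4$, and $Y=y_j$ exactly when it does. Under doses $j=3,4$, it always equals 1, and $Y=y_j$ with probability $3/4$.

The partial-mediator bounds of Shu, Lei and Li (2026) are $[0,9/16]$. The sharp bounds are

$$\tfrac14\le\mathrm{PNS}(4)\le\tfrac9{16}.$$

By Theorem 2, no single mediator yields a lower bound above $1/4$.

### 4.2 Crossing the Threshold

Take three doses with $p_j=1/2$, so that $S=3/2$. Every split into two groups has a group sum of at least 1, so Theorem 2(b) gives nothing. Theorem 3 nevertheless says that one mediator can suffice. For each $j$, let

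$$P(Z=1\mid x_j)=\tfrac25,\qquad P(y_j\mid x_j,Z=1)=1,\qquad P(y_j\mid x_j,Z=0)=\tfrac16 .$$

The sharp lower bound on PNS(3) is then $1/30$.

Now add a fourth dose with $p_4=1/2$. Then $S=2$, and every one-mediator table is compatible with $\mathrm{PNS}(4)=0$.

## 5 Numerical Results

Table 1 evaluates the formulas of Theorems 2(a) and 4(a).

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| Ceiling on $L$, $S=0.5$ | 0.5 | 0.5625 | 0.5787 | 0.5862 |
| Ceiling on $L$, $S=1$ | 0 | 0.25 | 0.2963 | 0.3164 |
| Ceiling on $L$, $S=2$ | 0 | 0 | 0.0370 | 0.0625 |
| Ceiling on $L$, $S=3$ | 0 | 0 | 0 | 0.0039 |
| Floor under $U$, $\min_j p_j=0.5$ | 0.5 | 0.1534 | 0.0333 | 0.0056 |
| Floor under $U$, $\min_j p_j=0.75$ | 0.75 | 0.4034 | 0.1632 | 0.0522 |

*Table 1: Limits on the bounds obtainable from $m$ mediators.*

The results also bear on the unchanged lower bound of Shu, Lei and Li (2026). Section 4 shows that it can be improved for some tables. However, when $k=n\ge4$ and the $p_{j|i}$ are close to $1/n$, every $S_i$ exceeds 2. Theorem 6 then shows that their lower bound of zero is already sharp.

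## 6 Conclusion

Under the partial-mediator assumption, it takes $\lfloor S\rfloor$ mediators to show that a response pattern occurs and $k-1$ to identify its probability. These are best-case counts, and the mediators available in a given study may achieve less.

We have not determined the best attainable bounds for every individual vector $(p_1,\dots,p_k)$. Nor have we decided whether the count $\lfloor S\rfloor$ remains exact under independent errors.

## A Technical Appendix

### A.1 Theorem Proofs

We consider only histories of positive probability. Write

$$f_j(h)=P(Y_{x_j}\ne y_j\mid H_t^j=h),\qquad \phi_d(s)=(1-s/d)_+^d .$$

**Schedules.** By (1), every compatible model satisfies

$$P(V_t^j=v\mid\mathcal F_{t-1})=P(V_t^j=v\mid H_{t-1}^j), \tag{2}$$

and the right side is given by the table.

In the other direction, a *schedule* assigns a coupling of the $k$ next-step distributions to each $k$-tuple of histories of equal length less than $d$. Running a schedule, with $X$ and the worlds $j>k$ drawn independently, produces a compatible model. Such couplings are called multicausal in optimal transport (Acciaio, Kršek and Pammer 2024).

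**Binary designs.** To construct an extension, it suffices to specify for each world $j\le k$ a binary process $B_1,\dots,B_d$ with $P(B_d=1)=p_j$. We set $Z_t=B_t$ for $t\le m$. We set $Y=y_j$ if $B_d=1$, and otherwise draw $Y$ from its experimental distribution conditioned on $Y\ne y_j$. In worlds $j>k$, the mediators are constant and $Y$ has its given distribution.

**A balancing lemma.** The following lemma is an analogue, for distributions, of envy-freeness up to one good under cardinality constraints (Biswas and Barman 2018). Its exchange step is the rearrangement idea used by Puccetti and Rüschendorf (2012).

**Lemma 9.** *For any nonnegative finite-valued random variables $F_1,\dots,F_k$, there are a coupling and a constant $a\ge0$ such that, with $T=\sum_jF_j$ and $M=\max_jF_j$,*

$$0\le T-a\le M\quad\text{almost surely.}$$

*Proof.* By compactness, some coupling minimizes $E[T^2]$. Let $a$ be the least value of $T$ on its support, attained at a vector $u$.

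Suppose a vector $v$ in the support has $T(v)-a>M(v)$. Then $T(v)>T(u)$, so $\delta=v_j-u_j>0$ for some $j$. Moreover,

$$\delta\le M(v)<T(v)-T(u).$$

Remove a small mass $\eta>0$ from each of $u$ and $v$. Place it on the two vectors obtained by exchanging their $j$th coordinates. All marginals are preserved, while $E[T^2]$ changes by

$$2\eta\delta\,\big[\delta-(T(v)-T(u))\big]<0 .$$

This contradicts minimality. ∎

#### Proof of Theorem 2

**(a)** We prove the following by induction on $d$, for all $k$ at once: any $k$ processes with $d$ steps, whose failure probabilities sum to $S$, have a schedule under which all succeed with probability at most $\phi_d(S)$. The case $k=0$ is trivial.

For $d=1$, use the classical Fréchet construction. Lay the failure events end to end as arcs on a circle of length 1. The uncovered part has length $(1-S)_+$.

Let $d\ge2$. Apply Lemma 9 to $F_j=f_j(V_1^j)$. Lift the coupling to the variables $V_1^j$ by drawing each from its conditional distribution given $F_j$. Note that $E[T]=S$.

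Fix a realization of this first step. What remains are $k$ processes with $d-1$ steps and failure probabilities $F_j$. Let $\Lambda$ be the least probability, over schedules, that all of them succeed. It is attained by compactness. We claim that

$$\Lambda\ \le\ \psi(b):=(1-b)\,\phi_{d-1}(T-b)\qquad\text{for all } b\in[0,M]. \tag{3}$$

- For $b=0$, this is the induction hypothesis.
- For $b=M$, choose a world with $F_j=M$ and run it independently of the others. Apply the induction hypothesis to the others.
- For $0<b<M$, we may assume $\Lambda>0$. Then $\psi(0)>0$ and $\psi(M)>0$, so $T<d-1$ and $M<1$. Hence
$$\ln\psi(b)=\ln(1-b)+(d-1)\ln\Big(1-\frac{T-b}{d-1}\Big)$$
is finite and concave on $[0,M]$. Therefore $\psi(b)\ge\min\{\psi(0),\psi(M)\}\ge\Lambda$.

Lemma 9 allows the choice $b=T-a$ in (3), which gives

$$\Lambda\le(1-T+a)\,\phi_{d-1}(a).$$

The right side is affine in $T$. Using an optimal continuation after each first step, the overall success probability is therefore at most

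$$(1-S+a)\,\phi_{d-1}(a). \tag{4}$$

If $a\ge d-1$, this is zero. Otherwise, (4) is the product of $1-S+a$ and $d-1$ copies of $1-a/(d-1)$. The first factor is nonnegative because $T-a\le M\le1$. These $d$ nonnegative factors sum to $d-S$. By the AM–GM inequality, their product is at most $(1-S/d)^d=\phi_d(S)$.

**(b)** For $j$ in group $t$, let $B_s=1$ for $s<t$, let $B_t=1$ with probability $p_j$, and let $B_s=B_t$ for $s>t$.

Let $A_t\in\mathcal F_t$ be the event that $B_t=1$ in every world of group $t$. In any compatible model, (2) and the union bound give $P(A_t\mid\mathcal F_{t-1})\ge(1-s_t)_+$. Hence

$$\mathrm{PNS}(k)=P(A_1\cap\dots\cap A_d)\ge\prod_t(1-s_t)_+ . \qquad ∎$$

#### Proof of Theorem 3

The condition $m\ge\lfloor S\rfloor$ is equivalent to $S<d$. Its necessity follows from Theorem 2(a).

Suppose $S<d$. Since every $f_j<1$, we can choose $\varepsilon\in(0,1)$ with

$$\theta:=(1-\varepsilon)^m>\max\{S/d,\ f_1,\dots,f_k\}.$$

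In world $j$, let $B_1=0$ with probability $f_j/\theta$. At each later step, a 1 stays 1, and a 0 switches to 1 with probability $\varepsilon$. Then $P(B_d=0)=f_j$, as required.

Take any compatible model, and let $K_t$ count the worlds $j\le k$ with $B_t=0$. Since $E[K_1]=S/\theta$, Markov's inequality gives

$$P(K_1\le d-1)\ge1-\frac{S}{\theta d}>0 .$$

The sequence $K_t$ is nonincreasing. If $K_{t-1}\ge1$, then by (2) the lowest-numbered world in state 0 switches with conditional probability $\varepsilon$. Thus, for $2\le t\le d$,

$$P(K_t\le d-t)\ \ge\ \varepsilon\,P(K_{t-1}\le d-t+1).$$

Iterating gives

$$\mathrm{PNS}(k)=P(K_d=0)\ge\varepsilon^m\Big(1-\frac S{\theta d}\Big).$$

This positive bound holds in every compatible model. ∎

#### Proof of Theorem 4

**(a)** We use a sequential quantile coupling. At each history $h$ of world $j$, list the next values $v$ in nonincreasing order of $f_j(h,v)$. Assign them consecutive subintervals of $(0,1]$ whose lengths are their transition probabilities. Let $v_{j,h}(u)$ be the value assigned to $u$.

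The function $u\mapsto f_j(h,v_{j,h}(u))$ is nonnegative and nonincreasing, and its integral is $f_j(h)$. Hence

$$f_j\big(h,v_{j,h}(u)\big)\le f_j(h)/u. \tag{5}$$

Take independent uniform variables $\xi_1,\dots,\xi_d$, and let every world use $\xi_t$ at step $t$. This defines a compatible SCM with independent errors. Applying (5) $d$ times gives

$$\mathbf 1\{Y_{x_j}\ne y_j\}\le \frac{f_j}{\xi_1\cdots\xi_d}.$$

So all worlds succeed when $\xi_1\cdots\xi_d>1-p$, where $p=\min_jp_j$.

If $p=1$, this event has probability 1. Otherwise it says that the sum of the $d$ independent standard exponential variables $-\ln\xi_t$ is less than $\lambda=-\ln(1-p)$. Its probability is $G_d(p)$.

**(b)** There are $\binom{N+m}m$ vectors $c\in\mathbb Z_{\ge0}^d$ with $\sum_tc_t=N$. Give each world $j\le k$ such a vector $c^j$, using every vector at least once. Put $\rho=(1-p)^{1/N}$.

Start with $B_0=0$. At step $t$ of world $j$, a 1 stays 1, and a 0 stays 0 with probability $\rho^{c^j_t}$. Then $P(B_d=0)=\rho^N=1-p$.

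Let $\Gamma_1,\dots,\Gamma_d$ be auxiliary independent variables with $P(\Gamma_t\ge i)=\rho^i$ for integers $i\ge0$. For a set $R$ of worlds, define

$$g_t(R)=P\big(\text{some } j\in R \text{ has } c^j_s\le\Gamma_s \text{ for all } s>t\big).$$

Take any compatible model, and let $R_t$ be the set of worlds $j\le k$ with $B_t=0$. We claim that

$$E[g_t(R_t)\mid\mathcal F_{t-1}]\ge g_{t-1}(R_{t-1}). \tag{6}$$

Fix values $\gamma_{t+1},\dots,\gamma_d$ of the auxiliary variables. Let

$$C=\{j\in R_{t-1}: c^j_s\le\gamma_s\text{ for all }s>t\}.$$

If $C$ is empty, these values contribute zero to both sides of (6). Otherwise, choose $j^*\in C$ with the least $c^j_t$. By (2),

$$P(C\cap R_t\neq\emptyset\mid\mathcal F_{t-1})\ \ge\ \rho^{c_t^{j^*}}=P\big(c^j_t\le\Gamma_t\text{ for some }j\in C\big).$$

Averaging over $\gamma_{t+1},\dots,\gamma_d$ proves (6).

Since $g_d(R)=\mathbf 1\{R\ne\emptyset\}$, iterating (6) gives

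$$1-\mathrm{PNS}(k)\ \ge\ g_0(\{1,\dots,k\})=P(\Gamma_1+\dots+\Gamma_d\ge N).$$

Equality holds in the SCM in which a world $j$ in state 0 stays there at step $t$ exactly when $c_t^j\le\Gamma_t$. This SCM has independent errors. Thus $U(D)=P(\sum_t\Gamma_t\le N-1)$.

The sum $\sum_t\Gamma_t$ is distributed as the number of tails before the $d$th head, for a coin with head probability $1-\rho$. It is at most $N-1$ exactly when the first $N+m$ tosses contain at least $d$ heads. This is the stated binomial probability. The Poisson limit follows from $(N+m)(1-\rho)\to-\ln(1-p)$. ∎

#### Proof of Theorem 5

Making the worlds independent is always compatible, so an identified value must be $\prod_jp_j$.

If $k\le d$, use the design of Theorem 2(b) with at most one world in each group. Then $P(A_t\mid\mathcal F_{t-1})$ equals $p_j$ for the group $\{j\}$ and equals 1 for an empty group. So $\mathrm{PNS}(k)=\prod_jp_j$ in every compatible model. For $k=2$, this resembles the degenerate two-step decomposition of Dawid, Humphreys and Musio (2024).

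Now let $k>d$, and take any table. Each world $j\le k$ has a history $h_j$, of length less than $d$, at which $v\mapsto f_j(h_j,v)$ is not constant. Otherwise the indicator $f_j(H_d^j)$ would equal $f_j\in(0,1)$. By the pigeonhole principle, $h_i$ and $h_j$ have the same length for some $i\ne j$.

Use the quantile rules from the proof of Theorem 4(a). Give every pair of a world and a history its own independent uniform variable, except that $(i,h_i)$ and $(j,h_j)$ share one variable $\xi$. The sharing occurs within a single step, so this is a compatible SCM with independent errors.

Worlds $i$ and $j$ both succeed with probability

$$p_ip_j+P(h_i)P(h_j)\,\mathrm{Cov}\Big(f_i\big(h_i,v_{i,h_i}(\xi)\big),\ f_j\big(h_j,v_{j,h_j}(\xi)\big)\Big).$$

The covariance is strictly positive, because both arguments are nonconstant, nonincreasing step functions of $\xi$. The other worlds are independent of this pair and of each other, and each has positive success probability. Hence $\mathrm{PNS}(k)>\prod_jp_j$ in this model, and $L(D)<U(D)$. ∎

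#### Proof of Theorem 6

Let $\mu_j$ and $\nu_j$ be the distributions of $H_d^j$ given $X=x_j$ and given $X\ne x_j$, respectively. By consistency, the table determines both. By (1), both have the table's transition probabilities at every step $t\ge2$.

Draw $X$ from its observed distribution. Given $X=x_i$, give world $i$ the distribution $\mu_i$, and give each world $j\ne i$ the distribution $\nu_j$. The success probabilities in this stratum are the $p_{j|i}$.

Within each stratum, couple the worlds by the schedule of Theorem 2(a), or by that of Theorem 4(a). The resulting model reproduces the table and satisfies (1) for $t\ge2$. Averaging over strata proves the two inequalities. The first gives $L(D)=0$ whenever $m<\lfloor S_*\rfloor$.

Now take $m=\lfloor S_*\rfloor+1$. In world $j$, let $Z_1$ be the indicator that the natural value of $X$ is $x_j$. This is allowed because $X$ and $Z_1$ may be confounded.

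For the remaining $m$ steps, use the design of Theorem 3. In world $j$, fit it to the distribution of $Y_{x_j}$ given $X=x_j$ when $Z_1=1$, and given $X\ne x_j$ when $Z_1=0$. Use a single $\varepsilon$ for which $(1-\varepsilon)^{m-1}$ exceeds $S_*/m$ and every $1-p_{j|i}$.

In any compatible model, consistency gives $V_1^j=1$ on $\{X=x_j\}$. Since $P(V_1^j=1)=P(x_j)$, it follows that $V_1^j=\mathbf 1\{X=x_j\}$ almost surely.

Choose $i$ with $S_i=S_*<m$. Conditionally on $X=x_i$, the proof of Theorem 3 applies to the remaining $m$ steps. It gives a positive lower bound that holds in every compatible model. ∎

#### Proof of Theorem 7

In the designs for Theorems 2(b) and 3, replace the mediator $B_t$ of world $j$ by the pair $(j,B_t)$. The table becomes that of a pure chain. Different worlds never share a mediator value, so the additional constraint is vacuous and the lower bounds are unchanged.

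For the ceiling, take any pure table and the schedule from Theorem 2(a). Follow this schedule until two of the first $k$ worlds have the same current mediator value. From then on, draw one next value independently for each distinct current value, and give it to all worlds holding that value.

The worlds $j>k$ take their first step independently. Afterwards, such a world copies the next value of one of the first $k$ worlds whenever it shares that world's current value. Each remaining current value receives one independent draw, used by all worlds holding it.

This model satisfies (2) and the additional constraint. If two of the first $k$ worlds ever share a mediator value, they end with the same outcome. They cannot then both succeed, since their targets differ. If no such coincidence occurs, these worlds follow the original schedule. Hence $\mathrm{PNS}(k)\le\phi_d(S)$. This also gives the "only if" part of Theorem 3. ∎

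#### Proof of Theorem 8

**(a)** Independent errors imply (1), so every inequality proved for all compatible models persists. Each table is realized with independent errors by making the worlds independent. The particular models used in Theorems 4 and 5 also have independent errors.

**(b)** We count corners of the uncovered region, a standard device for random coverings (Hall 1988).

At each history of each world $j\le k$, partition the circle $\mathbb R/\mathbb Z$ into half-open arcs. There is one arc for each possible next value, with length equal to its transition probability. Each arc contains its starting point, and an arc of length 1 is also given a starting point.

Rotate all partitions of world $j$ at step $t$ by an angle $\alpha_{j,t}$. A point $u\in(\mathbb R/\mathbb Z)^d$ determines all $k$ worlds, with $u_t$ selecting the arcs at step $t$. For any fixed angles, a uniform $u$ gives an SCM with independent errors that reproduces the table, the other worlds and $X$ being drawn independently. It therefore suffices to find angles for which no point makes all $k$ worlds succeed.

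Suppose some point $u$ does. For each $t$, slide $u_t$ backwards until it first reaches the starting point of one of the $k$ selected arcs. No selected value changes.

The resulting point is described by a *code* $((j_1,v_1),\dots,(j_d,v_d))$. Here $u_t$ is the starting point of the arc for $v_t$ in world $j_t$, at the history that this world reaches under $u_1,\dots,u_{t-1}$. Since $v_d=y_{j_d}$, there are at most $k^dr^m$ codes.

Choose the angles independently and uniformly. Fix a code, and let $J=\{j_1,\dots,j_d\}$. Whether the code defines a point, and which point it defines, depends only on the angles of the worlds in $J$.

Condition on those angles, and suppose the point is defined. The variables $u_t-\alpha_{j,t}$, for $j\notin J$ and $t\le d$, are then independent and uniform. So the worlds outside $J$ all succeed with probability $\prod_{j\notin J}p_j\le\Pi$.

By the union bound, some code defines a successful point with probability at most $k^dr^m\Pi<1$. Suitable angles therefore exist.

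Finally, suppose $S\ge d(1+\ln(kr))$. Since $p_j\le e^{-f_j}$ and $f_j\le1$, we have $\Pi\le e^{-(S-d)}\le(kr)^{-d}$. Thus $k^dr^m\Pi\le1/r<1$. ∎

### A.2 Examples

**Section 4.1.** Let $A$ be the event that worlds 1 and 2 succeed, and $A'$ the event that worlds 3 and 4 succeed. Since $A\in\mathcal F_1$, equation (2) and the Fréchet bounds place both $P(A)$ and $P(A'\mid A)$ in $[1/2,3/4]$. The two steps can be coupled separately, so the product ranges over $[1/4,9/16]$.

The mediator term in the upper bound of Shu, Lei and Li (2026) is

$$\sum_{z_1,\dots,z_4}\min_jP(y_j\mid x_j,z_j)\,\min_jP({z_j}_{x_j}).$$

Only $z_1=\dots=z_4=1$ contributes, giving $9/16$. Their lower bound is that of the data without the mediator, which is zero.

**Section 4.2.** Let $K$ count the worlds with $Z=0$, so that $E[K]=9/5$. Given $\mathcal F_1$, the sharp lower bound on joint success is $(1-5K/6)_+$. This is at least $(2-K)/6$, with equality for $K\in\{1,2\}$. Hence

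$$\mathrm{PNS}(3)\ge\frac{2-9/5}{6}=\frac1{30}.$$

To attain this value, let the set of worlds with $Z=0$ be a uniformly chosen singleton with probability $1/5$, and a uniformly chosen pair with probability $4/5$. Then use the Fréchet coupling at the last step.
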